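\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assertion}{Assertion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rs}{R^{\mathrm{s}}}
\newcommand{\Ra}{R^{\mathrm{a}}}
\newcommand{\Area}{\mathcal{A}}
\newcommand{\Vel}{\mathcal{V}}
\newcommand{\Sub}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

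\title{\textbf{The price of symmetry for rendezvous on tori\\ and on vertex-transitive graphs with bounded stabilisers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players move on a connected vertex-transitive graph with $n$ vertices and want to be at the same vertex as soon as possible. On the complete graph, requiring them to use the same strategy is known to raise the optimum expected waiting time from about $n/2$ by a constant factor. This factor has not been determined.

We prove that on every such graph of degree $d\geq 2$, a common strategy needs expected time at least $(1+\frac1d)\frac n2$. This bound is asymptotically attained on toroidal grids with equal sides in every fixed dimension at least two. In particular, the optimum on the $m\times m$ torus is $(\frac58+o(1))m^2$. We also prove that if the vertex stabilisers have bounded order, then the optimum is $(\frac12+o(1))n$ if and only if $d\to\infty$.

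The same method solves the analogue of Alpern's astronaut problem on every two-dimensional flat torus, as the detection radius $r$ tends to $0$: for area $\Area$, the optimum for a common strategy is $(1+o(1))\frac{\pi\Area}{16r}$. On the unit sphere, for players who agree on which way is clockwise, we show that it lies between $2.46/r$ and $2.80/r$ for small $r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a rendezvous game, two players who are lost in a known space try to find each other in the least expected time. The subject goes back to two questions asked by Alpern in 1976 (see~\cite{Alpern02}). In the \emph{telephone problem} the space is a complete graph. In the \emph{astronaut problem} it is a sphere, on which the players walk at unit speed until they come within a small detection radius. The general formulation~\cite{Alpern95} also specifies a group of symmetries of the space, which records what the players cannot tell apart. The game is \emph{asymmetric} if the players may agree on different roles, and \emph{symmetric} if they must draw their routes independently from one distribution. We call the ratio of the two optimum values the \emph{price of symmetry}.

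On the complete graph with $n$ vertices, Anderson and Weber~\cite{AndersonW90} showed that the asymmetric value is $\frac{n+1}{2}$. It is attained by \emph{wait-for-mommy}, in which one player stands still while the other makes a tour. They also gave a symmetric strategy with expected waiting time about $0.829n$. That the price of symmetry stays bounded away from $1$ was proved by Dani, Hayes, Moore and Russell~\cite{DHMR16} for large $n$, and by Bonamy, Pilipczuk and Sereni~\cite{BPS20} for all $n\geq2$. Recently, Cembrano, Fischer and Klimm~\cite{CFK26} and Du~\cite{Du26} showed that the Anderson--Weber strategy is not asymptotically optimal, and Du placed the symmetric value between $0.8115n$ and $0.8285n$ for large $n$.

Exact answers in the symmetric case are rare. They are known for the complete graphs on two and three vertices~\cite{AndersonW90,Weber12}. On the line~\cite{Georgiou26} and on the circle~\cite{Du26b} there are bounds, and the long-conjectured values have turned out to be wrong. Games in the plane and on higher-dimensional lattices were studied by Anderson and Fekete~\cite{AndersonF01} and by Alpern and Baston~\cite{AlpernB06}, for players who start close to each other.

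The work closest to ours is that of Dani et al.~\cite{DHMR16}, who also considered vertex-transitive graphs. They introduced \emph{rendezvous codes}, which are families of routes any two of which meet, and used them to meet with high probability within $8n$ steps on graphs of diameter $o(n)$. They showed that $n$ steps suffice on a cycle of prime length with suitable extra edges. In contrast, on the plain cycle every symmetric strategy fails with probability $\Omega(1)$ in $O(n)$ steps.

\paragraph*{Our contribution.} We ask the question of Bonamy, Pilipczuk and Sereni for other spaces: when does the symmetry requirement cost a constant factor, and what is this factor? On graphs, the players meet only at vertices. The formal statements are in Section~\ref{sec:model}.
\begin{itemize}
\item On a connected vertex-transitive graph of degree $d\geq2$, the symmetric value is at least $(1+\frac1d)\frac n2$. If the vertex stabilisers have bounded order, then bounded degree is the only obstacle to reaching $n/2$: the value is $(\frac12+o(1))n$ if and only if $d\to\infty$ (Theorem~\ref{thm:graphs}). No expansion or Hamiltonicity is assumed.
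\item The lower bound is asymptotically the exact answer on the toroidal grid $\Z_m^D$, for fixed $D\geq2$ and any fixed symmetric generating set of steps (Theorem~\ref{thm:lattice}). The price of symmetry thus tends to $\frac54$ on the square grid, and to $\frac76$ on the triangular and cubic grids.
\item On every two-dimensional flat torus we find both the symmetric and the asymmetric value, asymptotically as the detection radius tends to $0$ (Theorem~\ref{thm:flat}). For players who share a compass, the price of symmetry tends to $\pi/2$.
\item In the astronaut problem with a small detection radius and a common notion of clockwise, the price of symmetry is below $1.14$. A single deterministic route, followed by both players, beats wait-for-mommy (Theorem~\ref{thm:sphere}).
\end{itemize}
We know of no earlier family of vertex-transitive graphs for which the price of symmetry has been determined asymptotically and exceeds $1$. The strategies behind the first three results come from a probabilistic construction and are not explicit. On the sphere we do not determine the exact constant.

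The proofs go as follows. The argument of~\cite{BPS20} starts from the remark that two independent samples of one strategy are of the same kind, passive or active, with probability at least $\frac12$. We apply this remark to a single step. Two symmetric players who are at the same vertex came from the same vertex with probability at least $\frac1{d+1}$, and then their meeting is not new. This limits the rate at which first meetings can occur.

To attain the limit we need many routes such that, for every two of them, almost nothing else is wasted. We build all the routes together from short joint moves. For each pair of routes, a joint move rules out a set of possible relative placements of the players, and these sets should be almost disjoint. This is a hypergraph matching problem. The R\"odl nibble~\cite{Rodl85} does not apply to it directly, because some placements are nearly always ruled out together. We therefore first tile the space of placements at random, and keep only the moves that fit the tiles. The last task is to join the chosen moves into walks at negligible cost.

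\section{The model and the problem}\label{sec:model}

We use Alpern's model~\cite{Alpern95} with the terminology of~\cite{BPS20}. An \emph{arena} is a finite connected graph $\Gamma$ together with a group $G$ of automorphisms that is transitive on the vertex set $V$. We write $n$ for the number of vertices, $d$ for the degree and $\Delta$ for the diameter. The stabiliser $G_x$ of a vertex $x$ has order $|G|/n$.

A \emph{tactic} is a sequence $x(1),x(2),\dots$ of vertices in which consecutive terms are equal or adjacent. A \emph{strategy} is a probability distribution on tactics. The players draw tactics $x$ and $y$ independently from their strategies. Their private maps are related by an independent uniformly random element $g\in G$, called the \emph{binding}. The waiting time is
\[T\coloneqq\min\{t\geq1\colon g\,x(t)=y(t)\}.\]
Let $\Ra$ be the infimum of $\Exp T$ over all pairs of strategies, and $\Rs$ the infimum over pairs of equal strategies. In any given round the players coincide with probability $1/n$, so $\Rs\geq\Ra\geq\frac{n+1}2$. If $\Gamma$ has a Hamiltonian path, then wait-for-mommy gives $\Ra=\frac{n+1}2$.

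\begin{theorem}\label{thm:graphs}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every arena of degree $d\geq2$ satisfies $\Rs\geq(1+\frac1d)\frac n2$.
\item For all $h\in\N$ and $\eps>0$ there is $d_0$ such that every arena with degree at least $d_0$ and stabilisers of order at most $h$ satisfies $\Rs\leq(\frac12+\eps)n$.
\end{enumerate}
\end{theorem}

The case $h=1$ covers every connected Cayley graph whose generator labels the players can read. It also covers those without labels that have no automorphisms besides the translations. The complete graph with its full automorphism group shows that (b) needs some assumption on the stabilisers~\cite{BPS20,DHMR16}.

Next, fix $D\geq2$, a finite generating set $S=-S$ of $\Z^D$ with $0\notin S$, and a subgroup $H$ of $\mathrm{GL}_D(\Z)$ that preserves $S$. The \emph{lattice torus} of side $m$ is the Cayley graph of $\Z_m^D$ with respect to $S$, together with the group of all maps $z\mapsto az+b$ for $a\in H$ and $b\in\Z_m^D$. It has $n=m^D$ vertices and, for large $m$, degree $d=|S|$. For the usual grid with $m\geq5$, the full automorphism group arises when $H$ consists of all signed permutation matrices.

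\begin{theorem}\label{thm:lattice}
For fixed $D\geq2$, $S$ and $H$, the lattice torus satisfies
\[\Rs=\Big(1+\frac1d+o(1)\Big)\frac n2\qquad\text{as }m\to\infty.\]
\end{theorem}

The game on a surface of area $\Area$ and diameter $\Delta$ is defined in the same way. A tactic is a $1$-Lipschitz map from $[0,\infty)$ to the surface. The binding is drawn from the Haar measure of a compact transitive group $G$ of isometries. For a \emph{detection radius} $r>0$, the waiting time is
\[T\coloneqq\inf\{t\geq0\colon \dist(g\,x(t),y(t))\leq r\}.\]
On a \emph{flat torus} $\R^2/\Lambda$, the group $G$ consists of the maps $z\mapsto az+b$, where $b$ is arbitrary and $a$ ranges over a group $H$ of linear isometries preserving the lattice $\Lambda$. Such a group $H$ is finite. The trivial group models a shared compass, and the largest possible $H$ gives the full isometry group.

\begin{theorem}\label{thm:flat}
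Fix a flat torus of area $\Area$, and let $k$ be the number of rotations in $H$, including the identity. As $r\to0$,
\[\Rs=(1+o(1))\,\frac{\pi\Area}{16r}\qquad\text{and}\qquad\Ra=(1+o(1))\,\frac{\Area\,k\sin\frac{\pi}{2k}}{8r}.\]
\end{theorem}

\begin{theorem}\label{thm:sphere}
On the unit sphere with $G=\mathrm{SO}(3)$, as $r\to0$,
\[\frac{\pi^2}4-o(1)\leq r\Ra\leq r\Rs\leq\frac{7\pi}6-\frac{\sqrt3}2+o(1).\]
The upper bound is achieved by a deterministic strategy. If one player stands still, then $r\,\Exp T\geq\pi-o(1)$.
\end{theorem}

\section{Proofs of Theorems~\ref{thm:graphs}, \ref{thm:lattice} and~\ref{thm:flat}}

\subsection{Speed limits and codes}

For $\kappa>0$, put $\tau(\kappa)\coloneqq n/\kappa$ in an arena and $\tau(\kappa)\coloneqq\Area/(2r\kappa)$ on a surface. A pair of strategies \emph{obeys the speed limit $\kappa$} if
\[\Pb(s<T\leq t)\leq\frac{t-s}{\tau(\kappa)}\qquad\text{for all times }s\leq t.\]
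Times are positive integers in an arena and non-negative reals on a surface. The continuous part of the next lemma rests on the principle, due to Koopman~\cite{Koopman56}, that encounters occur at a rate proportional to the mean relative speed.

\begin{lemma}\label{lem:limit}
The following hold, where on surfaces $r$ is assumed to be small.
\begin{enumerate}[label=\textup{(\alph*)}]
\item In an arena, two equal strategies obey the speed limit $\frac d{d+1}$.
\item On a flat torus, two equal strategies obey the speed limit $4/\pi$. Any two strategies obey the speed limit $\kappa_k\coloneqq2/(k\sin\frac\pi{2k})$.
\item On the sphere with $G=\mathrm{SO}(3)$, any two strategies obey the speed limit $4/\pi$. If one player stands still, they obey the speed limit $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the binding as $g_2^{-1}g_1$ with $g_1,g_2$ independent and uniform, and let $X\coloneqq g_1x$ and $Y\coloneqq g_2y$. These paths are independent, and each is at a uniformly random point at every time. If the strategies are equal, then $X$ and $Y$ have the same distribution.

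For (a), fix $t\geq2$ and let $p_{uv}\coloneqq\Pb(X(t-1)=u,\,X(t)=v)$. For each $v$ the numbers $p_{uv}$ sum to $1/n$, and at most $d+1$ of them are non-zero. By the Cauchy--Schwarz inequality,
\[\Pb(T=t)\leq\Pb\big(X(t)=Y(t),\,X(t-1)\neq Y(t-1)\big)=\sum_{v}\Big(\frac1{n^2}-\sum_up_{uv}^2\Big)\leq\frac{d}{(d+1)n}.\]

On a surface, let $\rho(t)\coloneqq\dist(X(t),Y(t))$, which is a Lipschitz function, and let $\eta>0$ be small. If $s<T\leq t$ and $\rho(s)\geq r+\eta$, then
\begin{equation}\label{eq:cross}
\frac1\eta\int_s^t\one[r<\rho(u)<r+\eta]\cdot\rho'(u)^-\,du\geq1,
\end{equation}
where $c^-\coloneqq\max(-c,0)$. For almost every $u$, both paths are almost surely differentiable at $u$. The event $r<\rho(u)<r+\eta$ has probability at most $\pi\eta(2r+\eta)/\Area$. It suffices to show that, conditionally on this event, $\rho'(u)^-$ has mean at most $\kappa/\pi$. Indeed, the speed limit $\kappa$ then follows by taking expectations in~\eqref{eq:cross} and letting $\eta\to0$.

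On a torus, $X(u)-Y(u)$ is uniform and independent of the velocities $V_1\coloneqq X'(u)$ and $V_2\coloneqq Y'(u)$. So $\rho'(u)=\langle V_1-V_2,e\rangle$ for an independent uniform unit vector $e$, and the mean in question is $\Exp|V_1-V_2|/\pi$.

Suppose that $V_1$ and $V_2$ have the same distribution. We recall the proof of the classical bound $\Exp|V_1-V_2|\leq4/\pi$ (see~\cite{Bjorck56}). Let $W_1,W_2$ be further independent vectors, uniform on the unit circle. Then
\[2\,\Exp|V_1-W_1|-\Exp|V_1-V_2|-\Exp|W_1-W_2|\geq0.\]
For real variables, the left side is twice the squared $L^2$-distance between the two distribution functions. The planar case follows by averaging over projections onto lines. The convex function $v\mapsto\Exp|v-W_1|$ equals $4/\pi$ on the unit circle, so it is at most $4/\pi$ in the disc. The bound follows.

For arbitrary strategies, $\Exp|V_1-V_2|$ is at most
\begin{equation}\label{eq:kappak}
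\max_{|v|,|v'|\leq1}\ \frac1{|H|}\sum_{a\in H}|v'-av|=\kappa_k.
\end{equation}
To check this equality, we may take $v,v'$ to be unit vectors, by convexity. The average over the rotations in $H$ is then, for some $\theta\in[0,2\pi/k]$,
\[\frac2k\sum_{j=0}^{k-1}\sin\Big(\frac\theta2+\frac{\pi j}k\Big)=\kappa_k\cos\Big(\frac\theta2-\frac\pi{2k}\Big)\leq\kappa_k.\]
The same bound holds for the average over the reflections, if there are any. Equality holds when $v'$ makes the angle $\pi/k$ with $v$ and, if $H$ has reflections, $v$ lies on the axis of one of them. This proves (b).

On the sphere, given the tactics and the two positions, the directions of motion are independent and uniform. So $\rho'(u)=v_1\cos\alpha_1+v_2\cos\alpha_2$, where $v_1,v_2\in[0,1]$ are the speeds and $\alpha_1,\alpha_2$ are independent uniform angles. The mean of $\rho'(u)^-$ is convex and even in each $v_i$. Hence it is at most $\frac12\Exp|\cos\alpha_1+\cos\alpha_2|=4/\pi^2$. If $v_2=0$, it is at most $\frac12\Exp|\cos\alpha_1|=1/\pi$. This proves (c).
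\end{proof}

On a surface we have $\Pb(T=0)=O(r^2)$. So the speed limit $\kappa$ gives
\begin{equation}\label{eq:lower}
\Exp T\geq\int_0^\infty\max\Big(0,\,1-\Pb(T=0)-\frac t{\tau(\kappa)}\Big)\,dt=(1-o(1))\frac{\tau(\kappa)}2.
\end{equation}

For the upper bounds we use an approximate version of the rendezvous codes of~\cite{DHMR16}.

\begin{definition}
Tactics $x_1,\dots,x_K$ form a \emph{$(t,\eps)$-code of size $K$} if, for all $i<j$, players who follow $x_i$ and $x_j$ meet by time $t$ with probability at least $1-\eps$ over the binding.
\end{definition}

The order of the two tactics does not matter, because $g^{-1}$ is also uniform. We refer to the indices $1,\dots,K$ as \emph{types}.

\begin{lemma}\label{lem:code}
Let $0<\eps\leq\frac14$ and $\tau=\tau(\kappa)$. Suppose that $\Delta\leq\eps\tau$ and that there is a $((1+\eps)\tau,\eps)$-code of size $K$.
\begin{enumerate}[label=\textup{(\alph*)}]
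\item If $K\geq1/\eps$ and all pairs of equal strategies obey the speed limit $\kappa$, then $\Rs\leq(\frac12+O(\eps))\tau$.
\item If $K=2$ and all pairs of strategies obey the speed limit $\kappa$, then $\Ra\leq(\frac12+O(\eps))\tau$.
\end{enumerate}
The implied constants are absolute.
\end{lemma}

\begin{proof}
Put $t_0\coloneqq(1+\eps)\tau$, rounded down in an arena. In (a), let each player draw a type uniformly at random. In (b), give the two types to the two players. The resulting waiting time $T'$ satisfies $\Pb(T'>t_0)\leq2\eps$. By the speed limit,
\[\Pb(T'>t)\leq2\eps+\frac{t_0-t}\tau\qquad\text{for all times }t\leq t_0.\]
Hence $\Exp\min(T',t_0)\leq2\eps t_0+t_0^2/(2\tau)$, with an additional term $1\leq\Delta$ in an arena.

As in~\cite{AndersonW90}, the players repeat this attempt until it succeeds. Before each new attempt, each player selects a type as above, applies a fresh uniform element of $G$ to its tactic, and takes time $\Delta$ to reach the new starting point. The binding between the two new tactics is uniform and independent of the past. By Wald's identity,
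\[\Exp T\leq\frac{\Exp\min(T',t_0)+\Delta}{1-2\eps}\leq\Big(\frac12+O(\eps)\Big)\tau.\qedhere\]
\end{proof}

Most of the paper is devoted to the following two lemmas, which supply the codes.

\begin{lemma}\label{lem:graph-code}
Let $h,K\in\N$ with $K\geq2$, and let $\eps>0$. Every arena with stabilisers of order at most $h$ and with sufficiently large degree has a $((1+\eps)n,\eps)$-code of size $K$.
\end{lemma}

The second lemma covers both kinds of tori. On a lattice torus, a \emph{velocity} is an element of $S\cup\{0\}$, and we put $w(u)\coloneqq\one[u\neq0]$ for $u\in\Z^D$. On a flat torus, a velocity is a vector of length at most $1$, and $w(u)\coloneqq|u|$. Let $P$ be the set of triples $p=(i,j,a)$ with $1\leq i<j\leq K$ and $a\in H$. For a $K$-tuple $z$ of points or of velocities, put
\[\delta_p(z)\coloneqq z_j-az_i.\]

\begin{lemma}\label{lem:torus-code}
Let $K\geq2$ and $\eps>0$, and let $\Vel$ be a finite set of $K$-tuples of velocities. Suppose that the average of $w(\delta_p(v))$ over $v\in\Vel$ has the same value $\kappa>0$ for all $p\in P$. If $m$ is large enough, respectively $r$ is small enough, then the torus has a $((1+\eps)\tau(\kappa),\eps)$-code of size $K$.
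\end{lemma}

We first derive the theorems.

\begin{proof}[Proof of Theorems~\ref{thm:graphs}--\ref{thm:flat} assuming Lemmas~\ref{lem:graph-code} and~\ref{lem:torus-code}]
Consider two equal strategies in an arena, and put $\tau\coloneqq(1+\frac1d)n$ and $c\coloneqq1-\frac1n$. By Lemma~\ref{lem:limit}(a), $\Pb(T>s+1)\geq\max(0,c-s/\tau)$ for all integers $s\geq0$. The trapezoid rule overestimates the integral of a convex function, so
\[\Exp T\geq1+\frac c2+\frac{c^2\tau}2=\frac\tau2+\Big(\frac32-\frac\tau n\Big)+\frac{\tau-n}{2n^2}\geq\frac\tau2\]
when $d\geq2$. This proves Theorem~\ref{thm:graphs}(a) and the lower bound in Theorem~\ref{thm:lattice}. The lower bounds in Theorem~\ref{thm:flat} follow from Lemma~\ref{lem:limit}(b) and~\eqref{eq:lower}.

Every third vertex of a shortest path has a closed neighbourhood disjoint from those of the others, so
\begin{equation}\label{eq:diam}
\Delta\leq3n/d.
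\end{equation}
Thus Theorem~\ref{thm:graphs}(b) follows from Lemmas~\ref{lem:limit}(a), \ref{lem:code}(a) and~\ref{lem:graph-code}.

On both kinds of tori we have $\Delta=o(\tau(\kappa))$, since $D\geq2$. So the remaining upper bounds follow from Lemmas~\ref{lem:limit}, \ref{lem:code} and~\ref{lem:torus-code} once we choose $\Vel$.
\begin{itemize}
\item For Theorem~\ref{thm:lattice}, take $\Vel=(S\cup\{0\})^K$. As $H$ preserves $S$, we get $\kappa=\frac d{d+1}$.
\item For $\Rs$ in Theorem~\ref{thm:flat}, take all $K$-tuples of vertices of a regular polygon inscribed in the unit circle. Let the number of vertices be a multiple of $k$, and put one vertex on a reflection axis if $H$ has one. The polygon is then $H$-invariant, so $\kappa$ is the mean distance between two independent uniform vertices. This tends to $4/\pi$ as the number of vertices grows.
\item For $\Ra$ in Theorem~\ref{thm:flat}, take $K=2$ and $\Vel=Hv\times\{v'\}$, where $v,v'$ attain the maximum in~\eqref{eq:kappak}. Then $\kappa=\kappa_k$.\qedhere
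\end{itemize}
\end{proof}

\subsection{Well-spread moves give almost perfect packings}

We shall use Kahn's fractional form of the Frankl--R\"odl--Pippenger theorem. A \emph{fractional matching} of a hypergraph assigns non-negative weights to the edges so that the edges containing any given vertex have total weight at most $1$.

\begin{theorem}[{Kahn~\cite[Theorem~1.2]{Kahn96}}]\label{thm:kahn}
For all $F\in\N$ and $\eps>0$ there is $\eta>0$ with the following property. Let a finite hypergraph with edges of size at most $F$ have a fractional matching of total weight $W$. Suppose that the edges containing any two given distinct vertices have total weight at most $\eta$. Then there are at least $(1-\eps)W$ pairwise disjoint edges.
\end{theorem}

Both of our constructions fit the following scheme. There is a finite set of \emph{cells}. Each cell has a random \emph{state}, and the states are independent. The state of a cell determines a finite set of \emph{bricks}, which belong to this cell only.

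There is also a set $\Xi$ of \emph{moves}, carrying a finite measure $\nu$. Each move \emph{touches} a non-empty set of at most $F$ cells, which does not depend on the states. If a move $\xi$ touches a cell $Q$, then, depending on the state of $Q$, either $\xi$ \emph{fits} exactly one brick of $Q$, or $Q$ \emph{rejects} $\xi$. Let $\alpha_Q(\xi)$ be the probability of the first outcome. Given the state of $Q$ and a brick $\beta$ of $Q$, define a measure on $\Xi$ by
\[\nu_\beta(d\xi)\coloneqq\frac{\one[\xi\text{ fits }\beta]}{\alpha_Q(\xi)}\,\nu(d\xi).\]

\begin{lemma}\label{lem:packing}
For all $F\in\N$ and $\alpha,\eps\in(0,1)$ there is $\eta>0$ with the following property. Suppose that $\alpha_Q(\xi)\geq\alpha$ whenever $\xi$ touches $Q$. Suppose also that for every cell $Q$, every state of $Q$ and every brick $\beta$ of $Q$,
\begin{equation}\label{eq:spread}
\nu_\beta(\Xi)\leq1\qquad\text{and}\qquad\nu_\beta(\xi\text{ touches }Q')\leq\eta\quad\text{for every cell }Q'\neq Q.
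\end{equation}
Then, for some choice of the states, there are at least $(1-\eps)\nu(\Xi)$ moves such that none is rejected and no two fit the same brick.
\end{lemma}

\begin{proof}
It suffices to find $(1-3\eps)\nu(\Xi)$ such moves. Put $C\coloneqq\alpha^{-F}$ and
\[f(\xi)\coloneqq\prod_{Q\text{ touched by }\xi}\frac{\one[Q\text{ does not reject }\xi]}{\alpha_Q(\xi)}.\]
Let $f^Q(\xi)$ be the same product without the factor of $Q$. Both products have mean $1$ and are at most $C$.

Form a hypergraph whose vertices are the bricks. Each move that is not rejected gives an edge, namely the set of bricks that it fits. The weight of an edge is the $\nu$-integral of $f$ over the moves that give it. The expected total weight is $\nu(\Xi)$. Two bricks of one cell lie in no common edge. By~\eqref{eq:spread}, the edges containing two given bricks of different cells have total weight at most $C\eta$.

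The edges containing a brick $\beta$ of a cell $Q$ have total weight $W_\beta\coloneqq\int f^Q\,d\nu_\beta$. Condition on the state of $Q$. Then $W_\beta$ has mean $\nu_\beta(\Xi)\leq1$. The variables $f^Q(\xi)$ and $f^Q(\xi')$ have covariance at most $C$, and they are independent unless $\xi$ and $\xi'$ touch a common cell other than $Q$. So~\eqref{eq:spread} gives $\Var W_\beta\leq CF\eta\,\nu_\beta(\Xi)$. Therefore
\[\Exp\max(0,W_\beta-1-\eps)\leq\frac{\Var W_\beta}\eps\leq\frac{CF\eta}\eps\,\nu_\beta(\Xi).\]
Removing the conditioning, we have
\[\Exp\sum_\beta\nu_\beta(\Xi)=\sum_Q\nu(\xi\text{ touches }Q)\leq F\nu(\Xi).\]

Now go through the bricks one by one, and lower the weights of the edges at each brick just enough for their total to be at most $1+\eps$. The expected loss of weight is at most $CF^2\eta\,\nu(\Xi)/\eps$, which is at most $\eps\nu(\Xi)$ for small $\eta$. So, for some choice of the states, the remaining weight is at least $(1-\eps)\nu(\Xi)$. Dividing by $1+\eps$ gives a fractional matching. If $C\eta$ is small enough, then Theorem~\ref{thm:kahn} gives at least $\frac{(1-\eps)^2}{1+\eps}\nu(\Xi)\geq(1-3\eps)\nu(\Xi)$ disjoint edges. We take one move for each of them.
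\end{proof}

\subsection{Straight dashes give codes on tori}

In this section we prove Lemma~\ref{lem:torus-code}. Let $Z$ be the torus, let $\mu$ be its uniform probability measure, and put $\tau\coloneqq\tau(\kappa)$. We may assume that $\eps$ is small, and it suffices to find a $((1+2\eps)\tau,5\eps)$-code.

We use a large integer $M$ and a small number $\theta>0$, chosen in this order and independently of $m$ and $r$. On a flat torus put $L\coloneqq\theta$. On a lattice torus let $L$ be a prime between $\theta m$ and $2\theta m$. In both cases $L/\Delta$ is bounded away from $0$, and
\[J\coloneqq\Big\lfloor\frac{\tau}{L|\Vel|}\Big\rfloor\to\infty.\]

For $z\in Z^K$ and $v\in\Vel$, the \emph{dash} $(z,v)$ is the joint motion in which type $i$ is at $z_i+tv_i$ at time $t$, for $0\leq t\leq L$. Let $p=(i,j,a)$. Under the binding with linear part $a$ and translation $b$, types $i$ and $j$ meet during the dash exactly when $b$ is one of the points $\delta_p(z)+t\delta_p(v)$, or, on a flat torus, is within distance $r$ of one of them. We then say that the dash \emph{$p$-sweeps} $b$.

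For each non-zero vector $u$ of the form $\delta_p(v)$, we define a \emph{tile} $B_u$ and its \emph{tip} $B_u'$. In the lattice case, with $t$ ranging over integers,
\[B_u\coloneqq\{tu\colon0\leq t<L\},\qquad B'_u\coloneqq\{tu\colon0\leq t\leq\eps L\}.\]
In the flat case, with $u^\perp$ a unit vector orthogonal to $u$,
\[B_u\coloneqq\{tu+su^\perp\colon0\leq t<L,\ -r\leq s<r\},\qquad B'_u\coloneqq\{tu+su^\perp\colon0\leq t\leq\eps L,\ |s|\leq\eps r\}.\]
In both cases $\mu(B_u)=Lw(u)/(\kappa\tau)$ and $\mu(B_u')\geq\eps^2\mu(B_u)$. If $\delta_p(v)=u$ and $\delta_p(z)$ lies in the tip of a translate of $B_u$, then the dash $p$-sweeps at least a $(1-2\eps)$-fraction of this translate.

The translates of $B_u$ by a suitable lattice tile $\R^2$, respectively $\Z^D$. This is clear for a rectangle. In $\Z^D$, pick a coordinate in which $u$ is non-zero. As $L$ is a large prime, this coordinate taken modulo $L$ is a homomorphism $\Z^D\to\Z_L$ that is bijective on $B_u$, and we take its kernel. Fix such a tiling for each $u$.

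Cut each coordinate circle of $Z$ into $M$ arcs whose lengths are as equal as possible. On a flat torus, coordinates refer to a basis of $\Lambda$. This partitions $Z$ into \emph{boxes}, each of which we regard as a subset of $\Z^D$ or $\R^2$.

\begin{assertion}\label{as:box}
Let $z$ be uniform in $Z^K$ and let $p\neq p'$. Then $\delta_p(z)$ is uniform in $Z$. Conditionally on its value, $\delta_{p'}(z)$ lies in any given box with probability $O(1/M)$, where the constant does not depend on $m$ or $r$.
\end{assertion}

\begin{proof}
The first claim is clear. Let $p=(i,j,a)$. If $p'$ involves a type outside $\{i,j\}$, then $\delta_{p'}(z)$ is uniform and independent of $\delta_p(z)$. Otherwise $p'=(i,j,a')$ with $a'\neq a$. Then $\delta_{p'}(z)=\delta_p(z)+(a-a')z_i$, where $z_i$ is uniform and independent of $\delta_p(z)$. The integer matrix $a-a'$ has a non-zero entry $c$. After we fix all but one of the coordinates of $z_i$, some coordinate of $\delta_{p'}(z)$ is a constant plus $c$ times a uniform element of $\Z_m$ or $\R/\Z$. It lies in a given arc with probability at most $2|c|/M$.
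\end{proof}

We now set up Lemma~\ref{lem:packing}. For each $p$, the numbers $q_p(v)\coloneqq w(\delta_p(v))/(\kappa|\Vel|)$ form a probability distribution on $\Vel$. For $u=\delta_p(v)\neq0$, the choice of $J$ gives
\begin{equation}\label{eq:q}
(1-o(1))\,q_p(v)\leq J\mu(B_u)\leq q_p(v).
\end{equation}
For every $p\in P$ and every box there is an \emph{ordinary} cell. Its state consists of a \emph{colour} $v$, drawn from $q_p$, and a uniformly random translate of the tiling by $B_{\delta_p(v)}$. Its bricks are the tiles contained in the box. For every $v\in\Vel$ and $\iota\in\{1,\dots,J\}$ there is also an \emph{auxiliary} cell $(v,\iota)$, which has a single brick and rejects no move.

Call a point of $Z$ \emph{deep} if every translate of a tile $B_u$ that contains it lies in its box. The other points have measure $O(M\theta)$. A move is a triple $(z,v,\iota)$ such that $\delta_p(z)$ is deep for all $p$. Let $\nu$ be the product of $\mu^K$ and the counting measure on the pairs $(v,\iota)$. Put $\eps'\coloneqq\eps/|\Vel|$. If $\theta$ is small enough, then $\nu(\Xi)\geq(1-\eps')J|\Vel|$.

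The move $(z,v,\iota)$ touches the auxiliary cell $(v,\iota)$. For each $p$ with $u=\delta_p(v)\neq0$, it also touches the cell given by $p$ and the box of $\delta_p(z)$. It fits a brick of this cell if the colour is $v$ and $\delta_p(z)$ lies in the tip of the brick. Since $\delta_p(z)$ is deep, this happens with probability exactly $q_p(v)\mu(B_u')/\mu(B_u)$. This is at least a constant $\alpha>0$ that does not depend on $M$, $\theta$, $m$ or $r$.

Let $\eta$ be given by Lemma~\ref{lem:packing} for $F=|P|+1$, $\alpha$ and $\eps'$. Consider a brick $\beta$ of an ordinary cell with index $p$ and colour $v$. By~\eqref{eq:q},
\[\nu_\beta(\Xi)\leq J\mu(B_u')\cdot\frac{\mu(B_u)}{q_p(v)\mu(B'_u)}\leq1.\]
The moves touching a given auxiliary cell have $\nu_\beta$-measure at most $1/J$. Those touching another given ordinary cell have measure $0$ if its index is $p$, and measure $O(1/M)$ otherwise, by Assertion~\ref{as:box}. If $\beta$ is the brick of an auxiliary cell, then again $\nu_\beta(\Xi)\leq1$, and the moves touching any other given cell have measure $O(1/M)$. So~\eqref{eq:spread} holds once $M$ and $J$ are large.

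Lemma~\ref{lem:packing} gives at least $(1-2\eps')J|\Vel|$ moves. Because of the auxiliary cells, each $v\in\Vel$ occurs in at most $J$ of them, and hence in at least $(1-2\eps)J$ of them. For fixed $p$, the bricks of the cells with index $p$ are pairwise disjoint subsets of $Z$. By~\eqref{eq:q}, the chosen dashes $p$-sweep a set of measure at least
\[\sum_{v\colon\delta_p(v)\neq0}(1-2\eps)J\cdot(1-2\eps)\mu(B_{\delta_p(v)})\geq1-5\eps.\]

It remains to join the dashes, of which there are at most $\tau/L$. Partition $Z$ into a bounded number of parts of diameter at most $\eps L$. Put two dashes in the same group if they have the same $v$ and each type starts both of them in the same part. The number of groups is bounded independently of $m$ and $r$.

Within a group, run the dashes alternately forwards and backwards. Reversing a dash does not change what it sweeps, and each type needs time at most $\eps L$ to get from one dash to the next. Passing to a new group takes time at most $\Delta$. Types that arrive early wait for the others. The total time is at most $(1+\eps)\tau+O(\Delta)\leq(1+2\eps)\tau$. The $K$ resulting tactics form the required code, and Lemma~\ref{lem:torus-code} is proved.

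\subsection{Small stabilisers give few fixed points}

We turn to Lemma~\ref{lem:graph-code}. Two bindings $g$ and $g'$ are often ruled out together when $g^{-1}g'$ has many fixed vertices. The next lemma confines this effect to the cosets of a small normal subgroup, which will serve as cells.

\begin{lemma}\label{lem:normal}
For every $h\in\N$ and every function $\psi\colon\N\to(0,1)$ there is a constant $b_0$ with the following property. In every arena with stabilisers of order at most $h$, the group $G$ has a normal subgroup $N$ such that $|N|\leq b_0$ and each $g\in G\setminus N$ fixes at most $\psi(|N|)\,n$ vertices.
\end{lemma}

\begin{proof}
Start with $N=\{1\}$. Suppose that some $g\notin N$ fixes more than $\psi(|N|)n$ vertices, and let $C$ be its conjugacy class. The numbers of vertices fixed by the elements of $G$ sum to $\sum_x|G_x|\leq hn$. Hence $|C|\leq h/\psi(|N|)$. As $g$ lies in a stabiliser, its order $e$ is at most $h$.

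The normal subgroup $\langle C\rangle$ has order at most $(|C|+1)^{h|C|}$, by the usual proof of Dicman's lemma (see~\cite{Robinson96}). Namely, write an element of $\langle C\rangle$ as a shortest product of elements of $C$. No factor occurs $e$ times, since these occurrences could be moved to the front, conjugating the other factors, and then cancelled. So the product has at most $h|C|$ factors.

Replace $N$ by $N\langle C\rangle$, whose order is bounded in terms of $h$, $\psi$ and $|N|$. For a vertex $x$ fixed by $g$, this strictly increases $|N\cap G_x|$. By normality, this number is the same for all vertices $x$, and it never exceeds $h$. So the process stops after at most $h$ steps.
\end{proof}

We now fix the parameters for the proof of Lemma~\ref{lem:graph-code}. We may assume that $\eps<\frac13$, and it suffices to find a $((1+3\eps)n,3\eps)$-code. Choose an integer $L$ such that $\ell\coloneqq2L-K$ satisfies $2L+K\leq(1+\eps)\ell$, and put $F\coloneqq h\ell K^2$. For $b\in\N$, let $\eta_b$ be given by Lemma~\ref{lem:packing} for $F$, $\alpha=2^{-b}$ and $\eps$, and put
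\[\gamma_b\coloneqq\min\Big(\frac{\eta_b}{2F},\frac\eps{2F^2}\Big),\qquad\psi(b)\coloneqq\frac{\gamma_b}{b\,2^b}.\]
Let $N$ be given by Lemma~\ref{lem:normal}, and write $\eta\coloneqq\eta_{|N|}$ and $\gamma\coloneqq\gamma_{|N|}$. Since $|N|\leq b_0$, these numbers are bounded below in terms of $h$, $K$ and $\eps$. In particular, we may assume that $d\geq|N|/\gamma$.

Finally, let $N_x\coloneqq N\cap G_x$, let $\Sub\coloneqq\{N_x\colon x\in V\}$, and put $\lambda\coloneqq|\Sub|\leq2^{|N|}$. As $N_{gx}=gN_xg^{-1}$, each $U\in\Sub$ equals $N_x$ for exactly $n/\lambda$ vertices $x$.

\subsection{Delayed loops are well spread}

We want moves that bring every type back to where it started. The graph may have no short cycles, so the types will retrace their steps. Giving them different delays prevents the way back from being wasted.

A \emph{loop} is a $K$-tuple of walks $W_i(0),\dots,W_i(L)$, and its \emph{base} is $(W_1(0),\dots,W_K(0))$. It is performed in $2L+K$ steps. At time $t\in\{0,\dots,2L+K\}$, type $i$ is at $W_i(\phi_i(t))$, where
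\[\phi_i(t)\coloneqq\max(0,\,L-|t-L-i|).\]
Thus a loop starts and ends at its base.

A \emph{check} is a triple $c=(i,j,t)$ with $i<j$ and $K<t\leq2L$. For each of these $\ell$ values of $t$ we have $\phi_i(t),\phi_j(t)\geq1$. Moreover, the pair $(\phi_i(t),\phi_j(t))$ determines $t$, because a real number is determined by its distances to two distinct points. Put $X_c\coloneqq W_i(\phi_i(t))$ and $Y_c\coloneqq W_j(\phi_j(t))$. Types $i$ and $j$ meet at the check $c$ exactly when the binding lies in
\[G_c\coloneqq\{g\in G\colon gX_c=Y_c\},\]
which is a set of $|G|/n$ elements.

A \emph{cell} is a triple $(i,j,gN)$ with $i<j$ and $g\in G$. A \emph{piece} of this cell is a triple $(i,j,g'U)$ with $g'\in gN$ and $U\in\Sub$. For each $g\in G_c$, we say that the check $c=(i,j,t)$ \emph{touches} the cell $(i,j,gN)$ and \emph{uses} the piece $(i,j,gN_{X_c})$. Note that $gN_{X_c}=G_c\cap gN$. So a check uses exactly one piece of each cell that it touches, and these pieces partition $G_c$. The checks of a loop use at most $F$ pieces in total, counted with multiplicity. A loop is \emph{proper} if no two of its checks touch the same cell.

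By a \emph{random loop from $z\in V^K$} we mean $K$ independent simple random walks with base $z$.

\begin{assertion}\label{as:loops}
Consider a random loop from a uniformly random base. Let $c=(i,j,t)$ be a check, and let $\beta=(i,j,gU)$ be a piece of a cell $Q$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The check $c$ uses $\beta$ with probability $1/(\lambda n)$.
\item Let $c'$ be a check and $Q'$ a cell, with $(c',Q')\neq(c,Q)$. Given that $c$ uses $\beta$, the probability that $c'$ touches $Q'$ is at most $\gamma$.
\item The loop is proper with probability at least $1-\eps/2$.
\end{enumerate}
\end{assertion}

\begin{proof}
The check $c$ uses $\beta$ exactly when $N_{X_c}=U$ and $gX_c=Y_c$. Since $X_c$ and $Y_c$ are independent and uniform, (a) follows. Given this event, $X_c$ is uniform on a set of $n/\lambda$ vertices.

For (b), we may assume that $c'$ and $Q'$ concern the same pair of types. It suffices to show that, for each of the $|N|$ elements $g'$ of the coset in $Q'$, the conditional probability of $g'X_{c'}=Y_{c'}$ is at most $\gamma/|N|$.

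If $c'=c$, then $g^{-1}g'\notin N$, and the equality says that $g^{-1}g'$ fixes $X_c$. This has probability at most $\lambda\psi(|N|)\leq\gamma/|N|$.

If $c'\neq c$, then one of $X_{c'}$ and $Y_{c'}$ is $W_u(s)$, where $(u,s)$ is neither $(i,\phi_i(t))$ nor $(j,\phi_j(t))$. Reveal all walks other than $W_u$. If $u\in\{i,j\}$, reveal $W_u(\phi_u(t))$ as well. This decides whether $c$ uses $\beta$, and it leaves only one value of $W_u(s)$ for which $g'X_{c'}=Y_{c'}$. The walk $W_u$ is stationary and reversible, so $W_u(s)$ takes this value with conditional probability at most $1/d\leq\gamma/|N|$.

For (c), apply (b) with $Q'=Q$, and sum over $\beta$ and over the pairs $c\neq c'$. The loop fails to be proper with probability at most $F^2\gamma\leq\eps/2$.
\end{proof}

\subsection{Different speeds give a short tour}

Loops with unrelated random bases are in general too far apart to be joined cheaply. So we first choose a short tour, and then allow only loops based on it. The danger is that many bases on the tour could lead to the same bindings. We avoid this by letting the types travel along shortest paths at different speeds.

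\begin{lemma}\label{lem:tour}
If $d$ is large enough, then there are a set $\Xi$ of proper loops and a measure $\nu$ on $\Xi$, with $\nu(\Xi)\geq(1-2\eps)n/\ell$, such that the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The loops that use any given piece $\beta$ have measure at most $1/\lambda$.
\item The loops that use $\beta$ and touch any given cell other than that of $\beta$ have measure at most $\eta/\lambda$.
\item The $K$ types can jointly visit the bases of all loops in $\Xi$ in at most $\eps n$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a shortest path $y_0,\dots,y_\Delta$ between two vertices at distance $\Delta$. To form a \emph{leg}, draw $g_1,\dots,g_K\in G$ independently and uniformly. The \emph{stations} of the leg are the tuples
\[z^{s}\coloneqq(g_1y_{s},\,g_2y_{2s},\,\dots,\,g_Ky_{Ks}),\qquad s=0,\dots,\lfloor\Delta/K\rfloor.\]
Each station is uniform in $V^K$. Take $\lfloor\eps n/(2\Delta)\rfloor$ independent legs. Visiting the stations of one leg takes at most $\Delta$ steps, and so does passing to the next leg. Hence all stations can be visited in at most $\eps n$ steps. By~\eqref{eq:diam}, for large $d$ there are at least $\eps n/(4\Delta)$ legs, and so at least $\eps n/(4K)$ stations.

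Share the mass $n/\ell$ equally between the stations, and distribute the mass of each station as a random loop from it. Call the resulting measure $\nu^*$. Each station has mass at most $4K/(\eps\ell)$. For a piece $\beta$ and a cell $Q'$ other than that of $\beta$, define
\[A(\beta)\coloneqq\sum_c\nu^*(c\text{ uses }\beta),\qquad A(\beta,Q')\coloneqq\sum_{c,c'}\nu^*(c\text{ uses }\beta\text{ and }c'\text{ touches }Q').\]
These are random variables depending on the legs. By Assertion~\ref{as:loops},
\begin{equation}\label{eq:means}
\Exp A(\beta)=\frac1\lambda\qquad\text{and}\qquad\Exp A(\beta,Q')\leq\frac{F\gamma}\lambda\leq\frac\eta{2\lambda}.
\end{equation}

We claim that one leg contributes at most $\zeta\coloneqq4K(4L+1)/(\eps d)$ to $A(\beta)$. Let $\beta=(i,j,gU)$. If some loop from $z^s$ uses $\beta$, then $\dist(gz_i^s,z_j^s)\leq2L$. If this holds for two stations $z^s$ and $z^{s'}$ of one leg, then
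\[j|s-s'|=\dist(z_j^s,z_j^{s'})\leq4L+\dist(gz_i^s,gz_i^{s'})=4L+i|s-s'|.\]
Since $i<j$, we get $|s-s'|\leq4L$. So at most $4L+1$ stations of the leg contribute. From any fixed base, each of the $\ell$ checks $(i,j,t)$ uses $\beta$ with probability at most $1/d$, because $\phi_j(t)\geq1$. The claim follows.

The contribution of a leg to $\sum_{Q'}A(\beta,Q')$ is at most $F$ times its contribution to $A(\beta)$. As the legs are independent, we obtain
\[\Var A(\beta)\leq\frac\zeta\lambda\qquad\text{and}\qquad\sum_{Q'}\Var A(\beta,Q')\leq\frac{F^2\zeta}\lambda.\]
Call $\beta$ \emph{bad} if $A(\beta)>(1+\eps)/\lambda$, or if $A(\beta,Q')>\eta/\lambda$ for some $Q'$. By~\eqref{eq:means} and Chebyshev's inequality,
\[\Pb(\beta\text{ is bad})\leq\frac{\lambda\zeta}{\eps^2}+\frac{4F^2\lambda\zeta}{\eta^2}=o(1).\]
Here $o(1)$ refers to $d\to\infty$. It is uniform over pieces and arenas, because $\lambda$ and $1/\eta$ are bounded. Consequently,
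\[\Exp\big[A(\beta)\one[\beta\text{ is bad}]\big]\leq\frac{\Pb(\beta\text{ is bad})}\lambda+\sqrt{\Var A(\beta)}=o(1)\cdot\Exp A(\beta).\]

Since $\sum_\beta A(\beta)\leq Fn/\ell$, the loops that use a bad piece have expected mass $o(n/\ell)$. By Assertion~\ref{as:loops}(c), the loops that are not proper have expected mass at most $\eps n/(2\ell)$. Fix the legs so that these two kinds of loops together have mass at most $\eps n/\ell$. Let $\Xi$ consist of all other loops based at stations, and let $\nu$ be the restriction of $\nu^*/(1+\eps)$ to $\Xi$. Then (a), (b) and (c) hold, and $\nu(\Xi)\geq\frac{1-\eps}{1+\eps}\cdot\frac n\ell\geq(1-2\eps)\frac n\ell$.
\end{proof}

\subsection{Wrapping up the proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph-code}]
We apply Lemma~\ref{lem:packing} to the loops and the measure given by Lemma~\ref{lem:tour}. The state of a cell $(i,j,gN)$ is a uniformly random subgroup $U\in\Sub$. Its bricks are its pieces of the form $(i,j,g'U)$, and their cosets partition $gN$.

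A proper loop that touches a cell uses exactly one piece of it. The loop fits this piece if the piece is a brick, and is rejected otherwise. So it fits with probability $1/\lambda\geq2^{-|N|}$. Conditions (a) and (b) of Lemma~\ref{lem:tour} now give~\eqref{eq:spread}.

We obtain at least $(1-3\eps)n/\ell$ loops that use only bricks, with no brick used twice. Keep exactly $\lceil(1-3\eps)n/\ell\rceil$ of them, which is at most $n/\ell$ for large $d$. Let the types follow the tour of Lemma~\ref{lem:tour}(c), performing each of these loops on reaching its base. The number of rounds is at most
\[1+\eps n+\frac n\ell(2L+K)\leq(1+3\eps)n.\]

Fix $i<j$. Each kept loop has $\ell$ checks for this pair, and each check gives a set $G_c$ of $|G|/n$ bindings under which types $i$ and $j$ meet. These sets are unions of bricks and no brick is used twice, so they are pairwise disjoint. Together they contain at least $(1-3\eps)|G|$ bindings. Hence the $K$ tactics form a $((1+3\eps)n,3\eps)$-code.
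\end{proof}

This completes the proofs of Theorems~\ref{thm:graphs}, \ref{thm:lattice} and~\ref{thm:flat}.

\section{Proof of Theorem~\ref{thm:sphere}}

Both lower bounds follow from Lemma~\ref{lem:limit}(c) and~\eqref{eq:lower} with $\Area=4\pi$.

The stabilisers of $\mathrm{SO}(3)$ are infinite, so our packing argument does not apply. Instead we use the fact that every rotation has an axis: two players who follow the same tactic meet when this tactic passes close to the axis of the binding.

Consider the parallels at colatitudes $jr$, for $0\leq j\leq\lceil\pi/(2r)\rceil+1$. The common tactic first goes round those with $j$ even, in increasing order, and then round those with $j$ odd, in increasing order. It moves between them along one meridian, which takes time $O(1)$ in total. Each of the two passes takes time $\pi/r+O(1)$. Moreover, uniformly for $\chi\in[0,\pi/2]$, each pass finishes its parallels of colatitude at most $\chi+r$ within time $\frac\pi r(1-\cos\chi)+O(1)$ of its start.

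The binding is a rotation by an angle $2\varphi$ about a uniformly random axis, where $\varphi$ is independent of the axis and has density $\frac4\pi\sin^2\varphi$ on $[0,\pi/2]$. Let $o$ be the point where the axis meets the northern hemisphere. Its colatitude $\chi$ has density $\sin\chi$ on $[0,\pi/2]$, so $\Exp(1-\cos\chi)=\frac12$.

The binding moves a point at distance $\delta\leq\pi/2$ from $o$ by a distance $\rho$ with
\[\sin(\rho/2)=\sin\varphi\sin\delta\leq\sin(\delta\sin\varphi),\]
where the inequality comes from the concavity of the sine. Thus $\rho\leq2\delta\sin\varphi$, and the players meet at such a point if $\delta\leq r/(2\sin\varphi)$. In particular, $\delta\leq r/2$ is always enough.

Now let $\delta\leq r$ be the distance from $o$ to the nearest even parallel, and let $E$ be the event that $\delta>r/(2\sin\varphi)$. If $E$ does not occur, then the players meet on this parallel at the latest. If $E$ occurs, then an odd parallel passes within distance $r/2$ of $o$, and they meet there at the latest. Therefore
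\[T\leq\frac\pi r\big(1-\cos\chi+\one[E]\big)+O(1).\]
As $r\to0$, the ratio $\delta/r$, which is independent of $\varphi$, converges in distribution to a uniform element of $[0,1]$. Hence
\[\Pb(E)\to\frac4\pi\int_{\pi/6}^{\pi/2}\Big(1-\frac1{2\sin\varphi}\Big)\sin^2\varphi\,d\varphi=\frac23-\frac{\sqrt3}{2\pi}.\]
We conclude that
\[r\,\Exp T\leq\pi\Big(\frac12+\frac23-\frac{\sqrt3}{2\pi}\Big)+o(1)=\frac{7\pi}6-\frac{\sqrt3}2+o(1),\]
which proves Theorem~\ref{thm:sphere}. This constant is $2.799\ldots$, while $\pi^2/4=2.467\ldots$, so their ratio is less than $1.14$.

\end{document}
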